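# Heteroscedastic Sequences: Cancelling the Bias Round by Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Anava & Mannor (2016) that two runs of lazy gradient descent predict a bounded signal and its conditional variance with regret $O(\sqrt T)$. The variance learner is trained on squared residuals, so its gradients are biased. We observe that adding the linearized regrets of the two learners absorbs this bias in every round. The algorithm, learning rates and assumptions are unchanged, and the constants improve from 8 and 64 to 5 and 16.

## 1. Introduction

A forecaster who estimates a conditional variance never sees the quantity being estimated. The usual substitute is the squared residual, which on average is too large by the squared error in the estimated mean. Anava & Mannor (2016, Theorem 3.2) showed that this substitute suffices even when an adversary chooses the features and the noise distributions.

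Their proof starts from a quoted regret bound for LAZY ONLINE GRADIENT DESCENT (OGD) and has four further steps:

1. A reduction from biased gradients to a sequence of auxiliary losses.
2. A regret bound for those losses.
3. A lemma converting signal regret into a bound on the error of the estimated mean.
4. A bound on the accumulated bias in terms of that error.

Steps 1 and 3 are proved in their supplementary material. In this paper we apply the LAZY OGD bound directly to the gradients the algorithm computes, and finish with one identity about a single random variable.

### 1.1. Main contribution

**A one-round inequality** (Proposition 3.1) shows that the unobserved variance loss is at most half the expected sum of the two linearized regrets. We therefore need no auxiliary losses, no accuracy guarantee for the estimated mean, and no bound on the accumulated bias.

**A complete proof of the theorem** (Theorem 3.2) follows by summing this inequality. No result is quoted, since the LAZY OGD bound is also proved here in a few lines.

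**Two extensions** follow from the same argument: the multivariate bound, whose proof Anava and Mannor omit, and a high-probability bound.

### 1.2. Related Work

The closest work is (Anava & Mannor, 2016), which contains the only earlier proof of the theorem that we know of. The model and the algorithm are theirs, as is the insight that the signal learner's guarantee can pay for the bias. Our contribution is to make that payment within each round, which removes the intermediate results.

In online optimization, LAZY OGD goes back to (Zinkevich, 2003) and is a case of dual averaging (Nesterov, 2009). Lemma 2.1 and its proof are standard. The potential follows Zinkevich's analysis of lazy projection, and is twice the Euclidean Fenchel coupling of (Mertikopoulos & Zhou, 2019). The use of the quadratic terms in linearized regret to absorb corrupted gradients appears, for a single learner, in (van der Hoeven et al., 2022).

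In forecast evaluation, $(m-y,\ s-(m-y)^2)$ is a standard identification function for the mean and variance (see Dimitriadis et al., 2022). Proposition 3.1 can be read as a quantitative form, on a restricted domain, of the *orientation* property defined by (Fissler & Ziegel, 2016). A similar sign condition, variational coherence, replaces convexity in (Zhou et al., 2020).

## 2. Preliminaries and Model

We first recall LAZY OGD and then describe the prediction problem. Vectors lie in real Hilbert spaces, so the feature maps of Mercer kernels are covered.

### 2.1. LAZY OGD

Given a learning rate $\eta>0$ and vectors $g_1,g_2,\dots$, LAZY OGD plays

$$a_t=\frac{\theta_t}{\max\{1,\|\theta_t\|\}},\qquad\text{where}\quad \theta_t=-\eta\sum_{i<t}g_i. \tag{1}$$

Thus $a_t$ is the point of the unit ball nearest to $\theta_t$. The following bound is deterministic. It does not matter how the $g_t$ are produced.

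**Lemma 2.1.** *If $\|g_t\|\le G$ for all $t$, then every $a$ with $\|a\|\le1$ satisfies*

$$\sum_{t=1}^T\langle g_t,a_t-a\rangle\le\frac1{2\eta}+\frac{\eta G^2T}{2}.$$

*Proof.* Let $p_t=\theta_t-a_t$. Either $p_t=0$, or $a_t$ is a unit vector and $p_t$ is a positive multiple of it. In both cases $\langle p_t,a_t-a_{t+1}\rangle\ge0$. Since $p_{t+1}-p_t=-\eta g_t+a_t-a_{t+1}$, we have

$$\begin{aligned}
\|\theta_{t+1}-a\|^2&\le\|\theta_t-a\|^2-2\eta\langle g_t,\theta_t-a\rangle+\eta^2G^2,\\
\|p_{t+1}\|^2&\ge\|p_t\|^2+2\langle p_t,p_{t+1}-p_t\rangle\ge\|p_t\|^2-2\eta\langle g_t,p_t\rangle.
\end{aligned}$$

Subtracting, and writing $D_t=\|\theta_t-a\|^2-\|p_t\|^2$, gives

$$2\eta\langle g_t,a_t-a\rangle\le D_t-D_{t+1}+\eta^2G^2.$$

Now sum over $t$. We have $D_1=\|a\|^2\le1$, and $D_{T+1}\ge0$ because $a_{T+1}$ is the point of the ball nearest to $\theta_{T+1}$. □

### 2.2. Online Prediction of Heteroscedastic Signals

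In round $t$, nature reveals $x_t\in\mathcal X$. The player announces a prediction $m_t=\langle u_t,\phi(x_t)\rangle$ and a variance estimate $s_t=\langle v_t,\psi(x_t)\rangle$, where $\phi,\psi$ are known feature maps. Nature then draws $y_t$. Both $x_t$ and the distribution of $y_t$ may depend on the past.

Let $\mathbb E_t$ denote expectation given the past and $x_t$, and let $\mu_t$ and $\sigma_t^2$ be the corresponding mean and variance of $y_t$. The losses are

$$\ell_t^{\rm Sig}(u)=\big(\langle u,\phi(x_t)\rangle-y_t\big)^2,\qquad \ell_t^{\rm Var}(v)=\big(\langle v,\psi(x_t)\rangle-\sigma_t^2\big)^2,$$

and the regrets are

$$\begin{aligned}
\mathcal R_T^{\rm Sig}&=\sum_{t=1}^T\ell_t^{\rm Sig}(u_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell_t^{\rm Sig}(u),\\
\mathcal R_T^{\rm Var}&=\sum_{t=1}^T\ell_t^{\rm Var}(v_t)-\min_{\|v\|\le1}\sum_{t=1}^T\ell_t^{\rm Var}(v).
\end{aligned}$$

### 2.3. Assumptions

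We keep the three assumptions of (Anava & Mannor, 2016):

**(1)** There are fixed $u_0,v_0$ of norm at most 1 such that $\mu_t=\langle u_0,\phi(x_t)\rangle$ and $\sigma_t^2=\langle v_0,\psi(x_t)\rangle$ in every round.

**(2)** The maps $\phi$ and $\psi$ take values of norm at most 1.

**(3)** Every $y_t$ lies in $[-1,1]$.

Anava and Mannor write the moments in assumption (1) as conditional on $x_t$. They too condition on the past when computing the expected gradient, and our notation makes this explicit.

## 3. Our Approach

The linearized regret of the variance learner alone need not dominate its loss in expectation, because the squared residual is biased. The linearized regret of the signal learner makes up the shortfall. We show this for one round and then sum.

### 3.1. A One-Round Inequality

**Proposition 3.1.** *Let $y$ be a random variable with mean $\mu$ and variance $\sigma^2$. Fix $m\in\mathbb R$ and $s\le1$, and put $r=m-y$. Then*

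$$\mathbb E\big[\,r(m-\mu)+(s-r^2)(s-\sigma^2)\,\big]\ge(s-\sigma^2)^2.$$

*Proof.* Since $\mathbb E[r]=m-\mu$ and $\mathbb E[r^2]=\sigma^2+(m-\mu)^2$, the left side equals

$$(s-\sigma^2)^2+(m-\mu)^2(1-s+\sigma^2).$$

The second term is nonnegative because $s\le1$. □

Note that $m$ need not be close to $\mu$.

### 3.2. Algorithm and Analysis

The following is Algorithm 2 of (Anava & Mannor, 2016), with its gradients written out.

> **Algorithm 1**
>
> Input: learning rates $\eta_{\rm Sig},\eta_{\rm Var}$. Start from $u_1=0$ and $v_1=0$.
>
> For $t=1,\dots,T$:
> - Announce $m_t$ and $s_t$, observe $y_t$, and put $r_t=m_t-y_t$.
> - Put $g_t=2r_t\,\phi(x_t)$ and $\tilde g_t=2(s_t-r_t^2)\,\psi(x_t)$.
> - Compute $u_{t+1}$ from $g_1,\dots,g_t$ by Equation (1) with rate $\eta_{\rm Sig}$.
> - Compute $v_{t+1}$ from $\tilde g_1,\dots,\tilde g_t$ by Equation (1) with rate $\eta_{\rm Var}$.

Here $g_t=\nabla\ell_t^{\rm Sig}(u_t)$, and $\tilde g_t$ is the gradient at $v_t$ of their surrogate loss $(\langle v,\psi(x_t)\rangle-r_t^2)^2$.

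**Theorem 3.2.** *Under assumptions (1)–(3), Algorithm 1 with $\eta_{\rm Sig}=\eta_{\rm Var}=\frac1{2\sqrt T}$ satisfies*

$$\mathcal R_T^{\rm Sig}\le5\sqrt T\quad\text{for every realization},\qquad\text{and}\qquad\mathbb E\big[\mathcal R_T^{\rm Var}\big]\le16\sqrt T.$$

*Proof.* Since $|m_t|,|s_t|,|y_t|\le1$, we have $|r_t|\le2$, so $\|g_t\|\le4$ and $\|\tilde g_t\|\le10$. At the given rate, the bound of Lemma 2.1 is $(1+G^2/4)\sqrt T$. Hence, for all $u,v$ of norm at most 1,

$$\sum_{t=1}^T\langle g_t,u_t-u\rangle\le5\sqrt T,\qquad\sum_{t=1}^T\langle\tilde g_t,v_t-v\rangle\le26\sqrt T. \tag{2}$$

By convexity, $\ell_t^{\rm Sig}(u_t)-\ell_t^{\rm Sig}(u)\le\langle g_t,u_t-u\rangle$, and the first claim follows.

For the second claim, let

$$Z_t=\tfrac12\langle g_t,u_t-u_0\rangle+\tfrac12\langle\tilde g_t,v_t-v_0\rangle=r_t(m_t-\mu_t)+(s_t-r_t^2)(s_t-\sigma_t^2).$$

The past and $x_t$ determine $m_t$ and $s_t$, so Proposition 3.1 gives $\ell_t^{\rm Var}(v_t)\le\mathbb E_t[Z_t]$. The comparator $v_0$ has zero loss. Therefore, by Equation (2),

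$$\mathbb E\big[\mathcal R_T^{\rm Var}\big]=\mathbb E\sum_{t=1}^T\ell_t^{\rm Var}(v_t)\le\mathbb E\sum_{t=1}^TZ_t\le\frac{5+26}{2}\sqrt T\le16\sqrt T.\qquad\square$$

This proves Theorem 3.2 of (Anava & Mannor, 2016), whose bounds are $8\sqrt T$ and $64\sqrt T$.

## 4. Extensions

The proof of the main theorem is complete. We record two further consequences of the argument.

### 4.1. The Multivariate Case

Let $y_t\in[-1,1]^n$ have conditional mean $\mu_t=U_0\phi(x_t)$ and conditional covariance matrix $\Sigma_t=V_0\psi(x_t)$. Here $U_0,V_0$ are linear maps of Frobenius norm at most 1, and assumption (2) still holds. The player announces $m_t=U_t\phi(x_t)$ and $S_t=V_t\psi(x_t)$, with losses $\|m_t-y_t\|^2$ and $\|S_t-\Sigma_t\|_F^2$. Both the regrets and Algorithm 1 use the Frobenius unit balls, and the gradients are

$$g_t=2r_t\otimes\phi(x_t),\qquad\tilde g_t=2(S_t-r_tr_t^\top)\otimes\psi(x_t).$$

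**Corollary 4.1.** *With $\eta_{\rm Sig}=\frac1{2\sqrt{nT}}$ and $\eta_{\rm Var}=\frac1{2n\sqrt T}$, we have $\mathcal R_T^{\rm Sig}\le5\sqrt{nT}$ and $\mathbb E[\mathcal R_T^{\rm Var}]\le16n\sqrt T$.*

*Proof.* Now $\|m_t\|,\|S_t\|_F\le1$ and $\|r_t\|\le2\sqrt n$, so $\|g_t\|_F\le4\sqrt n$ and $\|\tilde g_t\|_F\le10n$. The bounds in Equation (2) become $5\sqrt{nT}$ and $26n\sqrt T$. With $d_t=m_t-\mu_t$ we have $\mathbb E_t[r_t]=d_t$ and $\mathbb E_t[r_tr_t^\top]=\Sigma_t+d_td_t^\top$. Hence

$$\mathbb E_t\big[\langle r_t,d_t\rangle+\langle S_t-r_tr_t^\top,S_t-\Sigma_t\rangle_F\big]=\|S_t-\Sigma_t\|_F^2+d_t^\top(I-S_t+\Sigma_t)d_t.$$

The last term is nonnegative because $\|S_t\|_F\le1$ and $\Sigma_t\succeq0$. Summing as in Theorem 3.2 gives both claims. □

### 4.2. A High-Probability Bound

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If each of $T$ martingale differences lies, conditionally on the past, in an interval of length $c$, then their sum exceeds $c\sqrt{T\ln(1/\delta)/2}$ with probability at most $\delta$.

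**Corollary 4.2.** *In the setting of Theorem 3.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R_T^{\rm Var}\le16\sqrt T+9\sqrt{T\ln(1/\delta)}.$$

*Proof.* The proof of Theorem 3.2 shows that

$$\mathcal R_T^{\rm Var}\le16\sqrt T+\sum_{t=1}^T\big(\mathbb E_t[Z_t]-Z_t\big).$$

Given the past and $x_t$, the variables $r_t$ and $r_t^2$ lie in intervals of lengths 2 and 4. Their coefficients in $Z_t$ are at most 2 in absolute value. We may therefore take $c=12$, and $12/\sqrt2<9$. □

## 5. Conclusion and Discussion

The regret theorem of Anava and Mannor follows from the textbook bound for LAZY OGD and one identity in the first two moments. The update rule enters only through Equation (2) and the bound $s_t\le1$. The same proof therefore applies to any pair of online linear optimization algorithms on the unit balls that are fed $g_t$ and $\tilde g_t$: the expected variance regret is at most the average of their two regret bounds.
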